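# A short proof of optimality conditions and of finite element convergence under a Slater condition for minimum weight beams and plates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casas (1990) studied the lightest clamped beam or plate whose design variable has bounded values and bounded slope and whose deflection obeys a pointwise bound. He derived an optimality system, and he showed that the finite element problems converge, with the deflection bound unchanged, when some solution satisfies a linearized Slater condition. We give short proofs of both theorems in his setting. The linearized state satisfies the state equation up to a residual of second order, so one energy inequality compares it directly with the discrete state. This replaces the implicit function theorem and the weak compactness argument. One formula provides the discrete designs for both structures. One separation of convex sets gives the optimality system, together with its normality under the Slater condition and for almost every feasible deflection bound.

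## 1. Setting of the problems

Let $\Omega$ be a bounded convex open subset of $\mathbb R^n$, $n=1$ or $2$. Put $V=H_0^2(\Omega)$ and fix a load $f\in V'$. Given $0<a\le b$ and $c>0$, let $U_{ad}$ be the set of $c$-Lipschitz functions $u:\overline\Omega\to[a,b]$. The state $y_u\in V$ of a design $u$ is defined by

$$A_uy_u=f,\qquad\text{where}\quad \langle A_uy,z\rangle=\int_\Omega u^m\,e(y,z)\,dx .$$

For $\delta>0$ the design problem is

$$(P_\delta)\qquad \text{minimize } J(u)=\int_\Omega u\,dx\quad\text{subject to } u\in U_{ad},\ \ \|y_u\|_\infty\le\delta .$$

The exponent $m$ and the form $e$ depend on the structure.

### 1.1. Beam

Here $\Omega=(0,L)$ and $u$ is the area of the cross-section. With constants $E,\sigma>0$,

$$m=2,\qquad e(y,z)=E\sigma\,y''z''.$$

### 1.2. Plate

Here $n=2$ and $u$ is the thickness. With $E>0$ and $0<\nu<1/2$,

$$m=3,\qquad e(y,z)=\frac{E}{12(1-\nu^2)}\Big[\nu\,\Delta y\,\Delta z+(1-\nu)\sum_{i,j=1}^2\partial_{ij}y\,\partial_{ij}z\Big].$$

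In both cases $\|y\|=(\int_\Omega e(y,y)\,dx)^{1/2}$ is an equivalent Hilbert norm on $V$, and $\int_\Omega|e(y,z)|\,dx\le\|y\|\,\|z\|$. Hence $A_u:V\to V'$ is a symmetric isomorphism for each $u\in U_{ad}$. Since $n\le2$, the space $V$ embeds continuously in $C_0(\Omega)$. Every measure in $M(\Omega)=C_0(\Omega)'$ therefore defines an element of $V'$.

These are the problems of Casas [4]. We reprove his convergence theorem [4, Theorem 5] and his optimality conditions [4, Theorem 4]. His further result on discrete stationary points [4, Theorem 6] is not treated. Related convergence results were later obtained for semilinear equations by Casas and Mateos [6] and by Neitzel, Pfefferer and Rösch [12]. Deckelnick, Hinze and Jordan [9] treat a simply supported plate without a slope bound, for which a change of variable makes the problem convex.

Section 2 contains the estimate common to both proofs. The optimality conditions are derived in Section 3 and the convergence theorem in Section 4. These last two sections are independent of each other, and no lemma or theorem of [4] is used.

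## 2. Sensitivity analysis

The following lemma compares a continuous or discrete state with an arbitrary function $w$. Its proof is the classical argument of Céa and Strang, see Ciarlet [7]. Functions in $H_0^2(\omega)$, $\omega\subset\Omega$, are extended by zero.

**LEMMA 1** *Let $\omega\subset\Omega$ be open, let $W$ be a closed subspace of $H^2_0(\omega)$, and let $v\in C(\overline\Omega)$ satisfy $a\le v\le b$ in $\omega$. Let $y\in W$ satisfy $\langle A_vy,z\rangle=\langle f,z\rangle$ for all $z\in W$. Then, for all $u\in U_{ad}$ and $w\in V$,*

$$\|y-w\|_\infty\le C\Big(\|f-A_uw\|_{V'}+\|w\|\,\sup_\omega|v-u|+\operatorname{dist}(w,W)\Big),\tag{2.1}$$

*where the distance is taken in $V$ and $C$ depends only on $\Omega,e,m,a,b$.*

**Proof.** Let $\hat w$ be the orthogonal projection of $w$ onto $W$, and put $d=y-\hat w\in W$. Since $d$ vanishes outside $\omega$,

$$\begin{aligned}a^m\|d\|^2\le\langle A_vd,d\rangle&=\langle f-A_uw,d\rangle+\langle(A_u-A_v)w,d\rangle+\langle A_v(w-\hat w),d\rangle\\&\le\Big(\|f-A_uw\|_{V'}+mb^{m-1}\|w\|\sup_\omega|v-u|+b^m\|w-\hat w\|\Big)\|d\|.\end{aligned}$$

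It remains to use $\|y-w\|_\infty\le C(\|d\|+\|w-\hat w\|)$. □

We now choose $w$. Let $\bar u$ be a solution of $(P_\delta)$ and $\bar y=y_{\bar u}$. For $u\in U_{ad}$ define $z_u\in V$ by the linearized equation

$$\langle A_{\bar u}z_u,z\rangle=-\int_\Omega m\bar u^{m-1}(u-\bar u)\,e(\bar y,z)\,dx\qquad\forall z\in V.\tag{2.2}$$

The map $u\mapsto z_u$ is affine and $z_{\bar u}=0$. For $0\le t\le1$ put

$$u_t=\bar u+t(u-\bar u)\in U_{ad},\qquad w_t=\bar y+tz_u .$$

Then, with $C$ independent of $t$,

$$\|f-A_{u_t}w_t\|_{V'}\le Ct^2,\qquad\|w_t\|_\infty\le\delta+t\big(\|\bar y+z_u\|_\infty-\delta\big).\tag{2.3}$$

Indeed, $f-A_{u_t}w_t$ is a polynomial in $t$ with coefficients in $V'$. Its constant term vanishes by the state equation and its linear term by (2.2). The second bound follows from $w_t=(1-t)\bar y+t(\bar y+z_u)$.

The Slater condition at $\bar u$, numbered (3.7) in [4], reads

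$$\|\bar y+z_{u^*}\|_\infty<\delta\quad\text{for some }u^*\in U_{ad}.\tag{S}$$

## 3. Optimality conditions

In [4] the next theorem is deduced from an abstract multiplier rule of Bonnans and Casas [3]. We prove it directly. Separation of convex sets is a standard route to multipliers; for state constrained problems see Casas [5] and also Alibert and Raymond [1]. The use of a monotone value function to obtain normality almost everywhere goes back to Clarke [8].

**THEOREM 1** *Let $\bar u$ solve $(P_\delta)$ and let $\bar y$ be its state. There are $\bar\lambda\ge0$ and $\bar\mu\in M(\Omega)$, not both zero, such that, with $\bar p\in V$ defined by $A_{\bar u}\bar p=\bar\mu$,*

$$\int_\Omega(z-\bar y)\,d\bar\mu\le0\qquad\forall z\in C_0(\Omega)\text{ with }\|z\|_\infty\le\delta,\tag{3.1}$$

$$\int_\Omega\big(\bar\lambda-m\bar u^{m-1}e(\bar y,\bar p)\big)(u-\bar u)\,dx\ge0\qquad\forall u\in U_{ad}.\tag{3.2}$$

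*One can take $\bar\lambda=1$*

1. *whenever* (S) *holds;*
2. *for almost every $\delta\ge\delta_0$ and every solution of $(P_\delta)$, provided that $(P_{\delta_0})$ has a solution.*

**Proof.** The function $\Phi(s)=\inf(P_s)$ is nonincreasing. In case 2 it is finite on $[\delta_0,\infty)$, so by Lebesgue's theorem on monotone functions the following holds for almost every $\delta>\delta_0$:

$$\Phi\text{ has a finite derivative }-\kappa\le0\text{ at }\delta.\tag{D}$$

It is thus enough to prove normality under (S) or (D).

Let $u\in U_{ad}$ and $s>\|\bar y+z_u\|_\infty-\delta$. Lemma 1 with $W=V$, together with (2.3), gives $\|y_{u_t}-w_t\|_\infty\le Ct^2$, and hence $\|y_{u_t}\|_\infty\le\delta+ts$ for small $t>0$. For such $t$,

$$\Phi(\delta+ts)-\Phi(\delta)\le J(u_t)-J(\bar u)=t\,J(u-\bar u).\tag{3.3}$$

In $\mathbb R\times C_0(\Omega)$ consider the convex set $K=\{(J(u-\bar u),\,\bar y+z_u):u\in U_{ad}\}$ and the open convex set

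$$O=\begin{cases}\{(r,z):\ r<0,\ \|z\|_\infty<\delta\}&\text{if (D) fails,}\\[2pt] \{(r,z):\ r+\kappa(\|z\|_\infty-\delta)<0\}&\text{if (D) holds.}\end{cases}$$

These sets are disjoint. In the first case, take $s=0$ in (3.3). In the second, divide (3.3) by $t$ and let $t\downarrow0$ to get $J(u-\bar u)+\kappa s\ge0$, then let $s\downarrow\|\bar y+z_u\|_\infty-\delta$.

Since $O$ is open, the Hahn–Banach theorem gives a nonzero pair $(\bar\lambda,\bar\mu)$ with

$$\bar\lambda r+\langle\bar\mu,z\rangle<\bar\lambda J(u-\bar u)+\langle\bar\mu,\bar y+z_u\rangle\qquad\forall(r,z)\in O,\ \forall u\in U_{ad}.\tag{3.4}$$

In both cases $O$ contains every $(r,z)$ with $r<0$ and $\|z\|_\infty<\delta$. Letting $r\to-\infty$ gives $\bar\lambda\ge0$. By continuity, (3.4) holds with $\le$ when $r=0$ and $\|z\|_\infty\le\delta$. The choice $u=\bar u$ then gives (3.1). The choice $z=\bar y$ gives (3.2), because

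$$\langle\bar\mu,z_u\rangle=\langle A_{\bar u}z_u,\bar p\rangle=-\int_\Omega m\bar u^{m-1}(u-\bar u)\,e(\bar y,\bar p)\,dx .$$

Finally, $(-1,\bar y+z_u)\in O$ for $u=u^*$ under (S), and for $u=\bar u$ under (D). At this point (3.4) reads $-\bar\lambda<\bar\lambda J(u-\bar u)$. So $\bar\lambda\neq0$, and we may divide $\bar\lambda,\bar\mu,\bar p$ by $\bar\lambda$. □

## 4. Numerical approximation

### 4.1. The discrete problems

We recall the discretization of [4]. The mesh $\mathcal T_h$ has elements of diameter at most $h\le 1$, and $\Omega_h$ is the interior of their union. For the beam, $\mathcal T_h$ is a partition of $[0,L]$. For the plate, it is a conforming triangulation of a convex polygon in $\overline\Omega$, with boundary nodes on $\partial\Omega$ and with angles bounded below independently of $h$. As in [4],

$$\text{each compact subset of }\Omega\text{ lies in }\Omega_h\text{ for all small }h.\tag{4.1}$$

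We count (4.1) as part of the setting. It rules out, for example, meshes covering only a shrinking corner of a square, for which the convergence theorem would be false.

The space $V_{0h}\subset V$ consists of the $C^1$ functions in $H_0^2(\Omega_h)$ that are piecewise cubic (beam) or piecewise quintic (plate). Discrete designs are continuous and piecewise affine. Each is continued to $\overline\Omega$ by using the affine expression of a boundary triangle on the adjacent part of $\overline\Omega\setminus\Omega_h$. The set $U_{adh}$ consists of those with nodal values in $[a,b]$ and with $|\nabla u_h|\le c$ on every element. Such functions take values in $[a,b]$ on $\Omega_h$ and are $c$-Lipschitz on the convex set $\overline\Omega$.

The discrete state $y_h(u_h)\in V_{0h}$ is given by $\langle A_{u_h}y_h(u_h),z\rangle=\langle f,z\rangle$ for all $z\in V_{0h}$. The discrete problem is

$$(P_h)\qquad\text{minimize }J_h(u_h)=\int_{\Omega_h}u_h\,dx\quad\text{subject to }u_h\in U_{adh},\ \ |y_h(u_h)|\le\delta\text{ at the interior nodes.}$$

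We need two textbook interpolation estimates [7, Sections 3.1 and 6.1], both of which are also used in [4]. First, the piecewise affine nodal interpolant $I_hg$ of a smooth function $g$ satisfies

$$|\nabla(I_hg-g)|\le Ch\,\|D^2g\|_\infty\quad\text{on every element of }\mathcal T_h.\tag{4.2}$$

Second, the cubic Hermite or Argyris interpolant of $\varphi\in C_c^\infty(\Omega)$ has $H^2$ error $O(h^2)$. It belongs to $V_{0h}$ once $\operatorname{supp}\varphi\subset\Omega_h$. Since $C_c^\infty(\Omega)$ is dense in $V$,

$$\operatorname{dist}(w,V_{0h})\to0\quad\text{as }h\to0,\qquad\forall w\in V.\tag{4.3}$$

### 4.2. Approximation of the designs

Interpolation can increase the slope, so we smooth before interpolating and contract afterwards. Smoothing and rescaling appear in [4, Lemma 2] as steps of a density argument; see also Hintermüller, Rautenberg and Rösel [10]. Smoothing at the scale $\sqrt h$, a choice familiar from total variation problems (Bartels [2, Chapter 10]), reduces the construction to one formula.

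**LEMMA 2** *For every $u\in U_{ad}$ there is $R_hu\in U_{adh}$ with $|R_hu-u|\le C\sqrt h$ in $\Omega_h$, where $C$ is independent of $u$ and $h$.*

**Proof.** Compose $u$ with the nearest point projection onto $\overline\Omega$. This gives a $c$-Lipschitz function $\mathbb R^n\to[a,b]$. Let $g$ be its convolution with a standard nonnegative mollifier of radius $\sqrt h$. Then

$$a\le g\le b,\qquad|\nabla g|\le c,\qquad|D^2g|\le C/\sqrt h,\qquad|g-u|\le c\sqrt h\ \text{ in }\Omega .$$

By (4.2), $|\nabla I_hg|\le c(1+k\sqrt h)$ with $k>0$ independent of $u$ and $h$. Therefore

$$R_hu=a+\frac{I_hg-a}{1+k\sqrt h}$$

belongs to $U_{adh}$. In $\Omega_h$ we have $|R_hu-I_hg|\le k(b-a)\sqrt h$ and $|I_hg-g|\le ch$, which gives the bound. □

### 4.3. Convergence analysis

We build a feasible discrete design by moving from $\bar u$ towards $u^*$, with a step proportional to the discretization error. Steps of this kind are used for other problems by Meyer [11] and in [12].

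**THEOREM 2** *Assume that $(P_\delta)$ has a solution $\bar u$ satisfying* (S)*. Then there is $h_0>0$ such that $(P_h)$ has a solution for every $h\le h_0$. For any choice of solutions $\bar u_h$, every sequence of mesh sizes tending to zero has a subsequence along which $\bar u_h$ converges in $C(\overline\Omega)$. Every such limit solves $(P_\delta)$, and*

$$\lim_{h\to0}J_h(\bar u_h)=\min(P_\delta).$$

**Proof.** Form $u_t$ and $w_t$ with $u=u^*$, and put

$$\gamma=\delta-\|\bar y+z_{u^*}\|_\infty>0,\qquad\eta_h=\sqrt h+\operatorname{dist}(\bar y,V_{0h})+\operatorname{dist}(z_{u^*},V_{0h}).$$

By (4.3), $\eta_h\to0$. Apply Lemma 1 with $\omega=\Omega_h$, $W=V_{0h}$ and $(v,u,w)=(R_hu_t,u_t,w_t)$. By (2.3) and Lemma 2, there is $M>0$, independent of $h$ and of $t\in[0,1]$, such that

$$\|y_h(R_hu_t)\|_\infty\le\delta-\gamma t+M(t^2+\eta_h).\tag{4.4}$$

Take $t=2M\eta_h/\gamma$. For small $h$ we have $t\le1$, and the right side equals $\delta-t(\gamma/2-Mt)\le\delta$. So $R_hu_t$ is feasible for $(P_h)$. The feasible set is compact, since $U_{adh}$ is compact and $y_h(u_h)$ solves a nonsingular linear system depending continuously on $u_h$. Hence $(P_h)$ has a solution $\bar u_h$. Using Lemma 2 and $u_t>0$,

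$$J_h(\bar u_h)\le J_h(R_hu_t)\le J(u_t)+C\sqrt h\le J(\bar u)+C\eta_h.\tag{4.5}$$

The functions $\bar u_h$ are $c$-Lipschitz and uniformly bounded on $\overline\Omega$, so Ascoli's theorem provides the subsequences. Suppose that $\bar u_h\to\tilde u$ uniformly along a sequence $h\to0$. By (4.1), $\tilde u\in U_{ad}$ and $J_h(\bar u_h)\to J(\tilde u)$. Lemma 1 with $(v,u,w)=(\bar u_h,\tilde u,y_{\tilde u})$, together with (4.3), shows that $y_h(\bar u_h)\to y_{\tilde u}$ uniformly. Every point of $\Omega$ is a limit of interior nodes, so $\|y_{\tilde u}\|_\infty\le\delta$. Thus $\tilde u$ is feasible, and (4.5) gives

$$J(\bar u)\le J(\tilde u)=\lim J_h(\bar u_h)\le J(\bar u).$$

So $\tilde u$ solves $(P_\delta)$. Since every sequence $h\to0$ has a subsequence of this kind, the whole family $J_h(\bar u_h)$ converges to $J(\bar u)$. □

**REMARKS**

1. The plan of constructing a feasible competitor and then applying Ascoli's theorem is that of [4]. The saving is in what supports it.
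   - Lemma 1 and the polynomial residual (2.3) replace the differentiability of $u\mapsto y_u$, which [4, Theorem 1] obtains from the implicit function theorem. The state $y_{u_t}$ never occurs in the proof of Theorem 2.
   - The same lemma replaces the extraction of a weak limit, its identification and the passage to strong convergence in [4, Lemma 4].
   - Lemma 2 replaces [4, Lemmas 1–3], where the two structures are treated separately and the plate requires four successive approximations.

2. Inequality (4.5) also gives, under (S) and for small $h$, the one-sided estimate $\min(P_h)\le\min(P_\delta)+C\eta_h$. No rate is claimed for the designs or for the opposite inequality.

## References

[1] ALIBERT J.-J. AND RAYMOND J.-P. A Lagrange multiplier theorem for control problems with state constraints, *Numer. Funct. Anal. Optim.*, **19** (1998), 697–704.

[2] BARTELS S. Numerical Methods for Nonlinear Partial Differential Equations, Springer, Cham, 2015.

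[3] BONNANS J.F. AND CASAS E. Contrôle de systèmes elliptiques semilinéaires comportant des contraintes sur l'état, in: *Brezis H. and Lions J.L., editors*, Nonlinear Partial Differential Equations and Their Applications, Collège de France Seminar 8, Longman, New York, 1988.

[4] CASAS E. Optimality conditions and numerical approximations for some optimal design problems, *Control and Cybernetics*, **19** (1990), No. 3–4.

[5] CASAS E. Boundary control of semilinear elliptic equations with pointwise state constraints, *SIAM J. Control Optim.*, **31** (1993), 993–1006.

[6] CASAS E. AND MATEOS M. Uniform convergence of the FEM. Applications to state constrained control problems, *Comput. Appl. Math.*, **21** (2002), 67–100.

[7] CIARLET P.G. The Finite Element Method for Elliptic Problems, North-Holland, Amsterdam, 1978.

[8] CLARKE F.H. A new approach to Lagrange multipliers, *Math. Oper. Res.*, **1** (1976), 165–174.

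[9] DECKELNICK K., HINZE M. AND JORDAN T. An optimal shape design problem for plates, arXiv:1506.03369 (2015).

[10] HINTERMÜLLER M., RAUTENBERG C.N. AND RÖSEL S. Density of convex intersections and applications, *Proc. R. Soc. A*, **473** (2017), 20160919.

[11] MEYER C. Error estimates for the finite-element approximation of an elliptic control problem with pointwise state and control constraints, *WIAS Preprint* **1159**, Berlin, 2006.

[12] NEITZEL I., PFEFFERER J. AND RÖSCH A. Finite element discretization of state-constrained elliptic optimal control problems with semilinear state equation, *SIAM J. Control Optim.*, **53** (2015), 874–904.
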